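# Confidence Sets for the Jumps of an Intraday Trades Profile: An Exact Dimension Formula

Claude

*Autonomous unpublished manuscript*

**Abstract**

A trades profile is the expected intensity of trade arrivals over the day. We ask how precisely a fixed number $n$ of independent days can date one of its jumps, when trades are plentiful but dependence within the day is unrestricted. The intensity is $K\lambda(t)$ with $K\to\infty$. The variance of $\lambda(t)$ is at most $\sigma^2$. Its mean is a step function with separated jumps of size at least $\kappa$, and with levels in a bounded but sufficiently wide range. These bounds are known. We show that the smallest confidence set for a jump time with uniform coverage $1-\alpha$ has Lebesgue measure $K^{d-1+o(1)}$, where

$$d=\min\left\{1,\ \frac1\alpha\left(1+\frac{\kappa^2}{4\sigma^2}\right)^{-n}\right\}.$$

An explicit recursion over days attains this exponent. The sets have to be disconnected, because uniformly valid intervals cannot shrink while $n$ is fixed. If counts are first pooled across days, the best exponent at a fixed confidence level is of order $1/n$ instead of being exponentially small.

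**Key Words:** arbitrary dependence; change point; confidence set; counting process; minimax bound.

**JEL Codes:** C14, C58.

## 1 Introduction

Scheduled events, such as market openings and inventory reports, produce jumps in expected trading activity. An execution algorithm needs to know when these jumps occur. Sancetta (2021) models the expected intensity of trade arrivals as a step function and estimates it from a sample of days. He bounds the second moment of the stochastic intensity and leaves dependence within the day completely free.

In his data the two dimensions of the sample are very different. A liquid futures contract has tens of thousands of trades a day, while a profile for Wednesdays rests on about twenty days. This suggests holding the number of days fixed, letting the number of trades grow, and asking what can be said about the time of a jump.

For Poisson arrivals with about $K$ trades a day, the jump can be placed in an interval of length of order $1/K$. A stochastic intensity has jumps of its own, at any time scale, and some of them can coincide on all observed days by chance. It is not clear that additional trades help at all.

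They do help, provided that we give up intervals. The best confidence set consists of about $K^d$ pieces of length about $1/K$. Thus $d$ is its box counting dimension at the resolution of single trades. We find $d$ exactly, for every number of days and every confidence level.

### 1.1 Paper Outline and Contribution

Section 2 states the conditions under which all our results hold. Days are independent, and after scaling by $K$ the intensity has variance at most $\sigma^2$. The profile has separated jumps of size at least $\kappa$, and its levels lie in a bounded, sufficiently wide range. The results depend on

$$\rho:=\frac{4\sigma^2}{4\sigma^2+\kappa^2}.\tag{1}$$

Theorem 1 gives a finite sample coverage bound for an explicit set. Theorem 2 is the main result. For $s\in(0,1)$, the minimax probability that a set of measure $K^{s-1}$ misses a given jump converges to $\min\{1,\rho^n/s\}$.

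Section 3 contains two extensions. Theorem 3 shows that a point estimate with error $\ell\to0$ needs $(1+o(1))\ln\ln(1/\ell)/\ln(1/\rho)$ days, and that this many suffice if $K\ell\to\infty$. Theorem 4 shows that pooling the days replaces $\rho^n$ by a quantity of order $1/n$. Section 4 concludes, and the Appendix contains the proofs.

### 1.2 Relation to Existing Technical Results

The rate $1/K$ for a Poisson change point is classical (Kutoyants, 1998). Alaya et al. (2015) treat several jumps of a deterministic intensity. Brandenberger et al. (2025) allow a large random intensity and locate the jumps of its realised path, under a smoothness condition away from those jumps. Here the target is a jump of the mean, and the path can be arbitrarily rough.

Confidence statements and optimal localisation rates are available under independent noise (Frick et al., 2014; Verzelen et al., 2023). Hore and Ramdas (2026a,b) obtain distribution free sets when the segments are independent and each is exchangeable. For panels, Bai (2010) and Pešta et al. (2020) prove consistency as the number of series grows, the latter under general dependence within a series. We know of no earlier result on the optimal size of a confidence set for a fixed number of series with unrestricted dependence.

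Several ingredients are borrowed. The number $1-\rho$ is the least total variation distance between laws with variance $\sigma^2$ and means $\kappa$ apart (Nishiyama, 2022). Updating weights on candidate locations and tracking the weight of the true one is standard in noisy binary search (Burnashev and Zigangirov, 1974; Gretta and Price, 2023). There, each answer carries fresh independent noise. Our update comes from search with random pivots, as in the trees of Seidel and Aragon (1996) and the interval shrinkage of Kerov (1993). Our lower bounds hide a path in a random tree, in the spirit of Lyons et al. (1995).

The new point is that one day of arbitrarily dependent data contracts the logarithmic uncertainty about a jump time by the factor $\rho$, and that no better factor is possible.

## 2 The Model

On day $i=1,\dots,n$ we observe a counting process

$$N^{(i)}(t)=K\int_0^t\lambda^{(i)}(u)\,du+M^{(i)}(t),\qquad t\in[0,1].$$

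Here $K>0$ is a known scale, and $M^{(i)}$ is a martingale in some filtration for that day.

**Regularity Conditions.**

**Condition 1** *(Days) The pairs $(N^{(i)},\lambda^{(i)})$ are independent across $i$.*

**Condition 2** *(Variance) $Var(\lambda^{(i)}(t))\le\sigma^2$ for all $i$ and $t$.*

**Condition 3** *(Profile) For some unknown $J\ge2$ and $0=\delta_0<\dots<\delta_J=1$,*

$$\mathbb E\lambda^{(i)}(t)=h(t)=\sum_{j=1}^Jh_j1_{(\delta_{j-1},\delta_j]}(t),$$

*where $0\le h_j\le H$, $|h_{j+1}-h_j|\ge\kappa$ and $\delta_j-\delta_{j-1}\ge\delta_{\min}$.*

The positive constants $\sigma,\kappa,H,\delta_{\min}$ are fixed and known. We assume throughout that

$$\delta_{\min}\le1/3,\qquad H\ge\kappa+2\sigma^2/\kappa.\tag{2}$$

Only the lower bounds use (2). It leaves room for the least favourable intensities, which must be nonnegative.

**Remarks on Dependence.** The choice of filtration is immaterial. Passing to the natural one replaces $\lambda^{(i)}$ by a conditional expectation, which has the same mean and no larger variance.

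If days are beta mixing with coefficients $\beta(\cdot)$, we can use $n$ days that are $m$ apart. By Berbee's lemma (Rio, 2000, Lemma 5.1), the probability bound in Theorem 1 then increases by at most $(n-1)\beta(m)$.

### 2.1 Notation

Write $|C|$ for Lebesgue measure, or for cardinality when $C$ is an index set. Put

$$a:=\kappa/2,\qquad b:=(\sigma^2+a^2)/a=a/(1-\rho).$$

For a probability vector $\pi$, let $\pi[k,l]$ be the sum of its entries between $k$ and $l$, both included, in either order.

A confidence set is a jointly measurable subset of $(0,1]$ computed from the data. Define

$$R_n(K,v):=\inf_{C:\,|C|\le v}\ \sup\ \max_{1\le j<J}\Pr(\delta_j\notin C),$$

where the supremum is over all laws that satisfy the Regularity Conditions. Coverage is therefore required for each jump separately.

### 2.2 Construction of the Confidence Set

Fix $\epsilon\in(0,(1-\rho)/6)$ and put $\rho_\epsilon:=\rho+6\epsilon$. Split $(0,1]$ into $Q:=\lceil1/\delta_{\min}\rceil$ equal, left open *windows*. Let $L$ be a multiple of $Q$ such that

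$$L\le\epsilon^2b^2K/H.\tag{3}$$

Define the bins $\Delta_l:=((l-1)/L,l/L]$ and the scaled counts $X_l^{(i)}:=(L/K)\int_{\Delta_l}dN^{(i)}$. Counts are converted to scores by

$$\phi(x):=\begin{cases}0,&x\le-b,\\ \frac12(1+x/b)^2,&-b\le x\le0,\\ 1-\phi(-x),&x>0.\end{cases}$$

A *configuration* consists of a window, a sign $z\in\{-1,1\}$ and a centre $m\in\{0,\epsilon b,2\epsilon b,\dots\}\cap[0,H]$. The set $\Omega$ of configurations has at most $2Q(1+H/(\epsilon b))$ elements.

For a given configuration, let $k$ and $l$ range over the bins of its window, and set

$$y_l^{(i)}:=\phi\big(z(X_l^{(i)}-m)\big),\qquad \gamma_{k,l}^{(i)}:=\epsilon+(1-\epsilon)\times\begin{cases}y_l^{(i)},&l<k,\\ 1-y_l^{(i)},&l>k.\end{cases}$$

The number $\gamma^{(i)}_{k,l}$ measures how much bin $l$ disagrees with a jump in bin $k$. Start from the uniform distribution $\pi_0$ on the window. For $i=1,\dots,n$, compute

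$$W_i(k):=\prod_{l\ne k}\left(1-\frac{\pi_{i-1}(l)}{\pi_{i-1}[k,l]}\right)^{\gamma_{k,l}^{(i)}},\qquad \pi_i(k):=\frac{W_i(k)}{\sum_lW_i(l)}.\tag{4}$$

In (4), the distance between two bins is the current weight between them. Each day is thereby spent on the time scales that earlier days left unresolved.

Extend $\pi_n$ by zero outside its window, and let $\hat\pi$ be its average over $\Omega$. The set $\hat C_v$ is the union of the $\lfloor vL\rfloor$ bins with the largest values of $\hat\pi$. The number of jumps and their levels are not needed.

### 2.3 Coverage

Let $k_j$ be the index of the bin that contains $\delta_j$.

**Theorem 1** *Suppose that the Regularity Conditions and (3) hold. For every $n\ge1$ and every jump $\delta_j$,*

$$\mathbb E\ln\frac1{\hat\pi(k_j)}\le\Gamma_n:=\rho_\epsilon^n\ln L+\frac{\ln(1/\epsilon)}{1-\rho_\epsilon}+\ln|\Omega|.$$

*Moreover, $\Pr(\delta_j\notin\hat C_v)\le\Gamma_n/\ln(vL)$ for $1/L<v\le1$.*

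### 2.4 The Optimal Dimension

**Theorem 2** *Suppose that (2) holds. For every fixed $n\ge1$ and $s\in(0,1)$,*

$$\lim_{K\to\infty}R_n(K,K^{s-1})=\min\{1,\rho^n/s\}.\tag{5}$$

*The limit is attained by $\hat C_v$ with $v=K^{s-1}$, $\epsilon=1/\ln K$ and the largest admissible $L$. In consequence, for every $\alpha\in(0,1)$,*

$$\inf\{v:R_n(K,v)\le\alpha\}=K^{d-1+o(1)},\qquad d=\min\{1,\rho^n/\alpha\}.$$

To interpret this, think of the jump time as a string of about $\ln K$ digits. The variance bound allows one day to mask a fraction $\rho$ of the digits on average. A fraction $\rho^n$ is then masked on all days. Concentrating the masking on an event of probability $\alpha$ raises this fraction to $\rho^n/\alpha$. Theorem 1 shows that no form of dependence is more harmful.

The lower bound uses identically distributed Cox processes with $0\le\lambda^{(i)}\le2b$, so heavy tails play no role in it.

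For example, let $\kappa=\sigma$ and $\alpha=0.05$. Then $d=1$ for $n\le13$, $d\approx0.23$ for $n=20$, and $d\approx0.003$ for $n=40$. These are limiting exponents and ignore logarithmic factors, which can matter at realistic values of $K$.

## 3 Extensions

### 3.1 Point Estimates and Intervals

**Theorem 3** *Suppose that (2) holds. Let $(n,K,\ell)$ vary along a sequence such that*

$$\ell\to0,\qquad\frac{n\ln(1/\rho)}{\ln\ln(1/\ell)}\to c\in[0,\infty].$$

*(i) If $c>1$ and $K\ell\to\infty$, some estimator is within Hausdorff distance $\ell$ of $\{\delta_1,\dots,\delta_{J-1}\}$ with probability going to one, uniformly under the Regularity Conditions.*

*(ii) If $c<1$, every estimator $\hat\delta$ satisfies $\inf\Pr(|\hat\delta-\delta_1|\le\ell)\to0$, whatever the values of $K$. The infimum is over the laws with $J=2$ that satisfy the Regularity Conditions.*

Part (ii) covers fixed $n$, so the sets in Theorem 2 cannot be replaced by shrinking intervals. It also bears on Theorem 1 of Sancetta (2021), which is stated with no restriction on how fast the bins shrink. A guarantee that is uniform over the present class needs such a restriction, however liquid the instrument.

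The constant in Theorem 3 is not the one suggested by bisection. The two laws on $b\pm\sqrt{\sigma^2+a^2}$ with means $b-a$ and $b+a$ have variance $\sigma^2$ and Hellinger affinity $\sqrt\rho$ (see Nishiyama, 2020). The best test between them has error $\rho^{n/2+o(n)}$. A union bound over $\log_2(1/\ell)$ such tests would ask for twice as many days as Theorem 3.

### 3.2 Pooled Counts

Histogram estimators of the profile use the data only through $\sum_iN^{(i)}$. So does the fused Lasso with a given penalty. Let $R_n^{\rm pool}$ be defined as $R_n$, with $C$ restricted to depend on this sum.

**Theorem 4** *Suppose that (2) holds. There is $c_1>0$, depending only on $\sigma$ and $\kappa$, such that for every fixed $n\ge1$,*

$$\lim_{K\to\infty}R_n^{\rm pool}(K,K^{s-1})=1\qquad\text{if }0<s<c_1/n.$$

*Conversely, for every $s\in(0,1)$,*

$$\limsup_{K\to\infty}R_n^{\rm pool}(K,K^{s-1})\le\frac1s\,\frac{4\sigma^2}{4\sigma^2+n\kappa^2}.$$

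The best dimension after pooling is therefore between $c_1/n$ and $4\sigma^2/(\alpha n\kappa^2)$. The loss comes from rare large bursts, which Condition 2 permits. Once the day labels are removed, a burst on one day can imitate a pattern shared by all days.

## 4 Conclusion

With unrestricted dependence within the day, a fixed number of independent days determines a jump time up to a set of dimension $\min\{1,\rho^n/\alpha\}$. Attaining this requires disconnected sets and, for large $n$, keeping the days separate.

These are worst case results. The least favourable intensities are rough at all observable scales, and a specific model of trade arrivals may allow much smaller sets. We have not determined the exact constant for pooled counts, or the exact exponent for simultaneous coverage of several jumps.

# Appendix

## A.1 Proofs

The lower bounds use a tree of intervals. Given integers $B\ge2$ and $D\ge1$, split $(1/3,2/3]$ into $B$ equal, left open children, and continue to depth $D$. Each leaf has length $B^{-D}/3$. Write $(t_1,\dots,t_D)\in\{1,\dots,B\}^D$ for the address of the leaf that contains $t$.

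In the lower bounds, the profile equals $h_-:=b-a>0$ on $(0,\delta]$ and $h_+:=b+a$ on $(\delta,1]$, with $\delta\in(1/3,2/3]$. It satisfies Condition 3 by (2). Let $I$ be the leaf that contains $\delta$.

A *masking scheme* is a prior on laws that have such a profile and satisfy the Regularity Conditions, together with a random element $G$ such that:

(a) given $G$ and $I$, the time $\delta$ is uniform on $I$;

(b) given $G$ and $\delta$, the observed processes are independent Poisson processes, and their intensities are within total $L_1$ distance $nK\kappa B^{-D}$ of intensities that depend on $G$ alone.

In Theorem 4 the only observed process is the pooled one. Let $\psi$ be the conditional probability mass function of $I$ given $G$, evaluated at $I$.

### A.1.1 Preparatory Lemmas

We first bound the expected disagreement with a true jump.

**Lemma 1** *Under the conditions of Theorem 1, for each jump $\delta_j$ there is a configuration whose window contains $\delta_j$ and for which $\mathbb E\gamma^{(i)}_{k_j,l}\le\rho_\epsilon/2$ for all $i$ and all $l\ne k_j$ in the window.*

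**Proof.** The function $\phi$ is nondecreasing and $1/b$-Lipschitz, and $\phi(x)\le\frac12(1+x/b)^2$ for all $x$. Hence, if $U$ has mean zero and variance at most $\sigma^2$,

$$\mathbb E\phi(U-a)\le\frac{(b-a)^2+\sigma^2}{2b^2}=\frac\rho2.\tag{A.1}$$

For any bin, write $X_l^{(i)}=\mathbb EX_l^{(i)}+U+V$, where

$$U=L\int_{\Delta_l}(\lambda^{(i)}-h)\,dt,\qquad V=\frac LK\int_{\Delta_l}dM^{(i)}.$$

Jensen's inequality gives $\mathbb EU^2\le\sigma^2$. The martingale isometry and (3) give $\mathbb EV^2\le LH/K\le\epsilon^2b^2$.

Take the window that contains $\delta_j$. Its length is at most $\delta_{\min}$, so it lies in $(\delta_{j-1},\delta_{j+1}]$. Take $z={\rm sign}(h_{j+1}-h_j)$, and take $m$ within $\epsilon b$ of $(h_j+h_{j+1})/2$.

For $l<k_j$ we have $\mathbb EX_l^{(i)}=h_j$, and so

$$z(X_l^{(i)}-m)\le zU-a+\epsilon b+|V|.$$

By (A.1), $\mathbb Ey_l^{(i)}\le\rho/2+2\epsilon$. For $l>k_j$, the identity $1-\phi(x)=\phi(-x)$ gives the same bound for $\mathbb E(1-y_l^{(i)})$. In both cases $\mathbb E\gamma^{(i)}_{k_j,l}\le\rho/2+3\epsilon$. ■

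The next bound holds for every data set. This is why no condition on dependence within the day is needed.

**Lemma 2** *In (4), $\sum_kW_i(k)\le1/\epsilon$.*

**Proof.** Drop the day index and write $\pi=\pi_{i-1}$. Its entries are positive by induction. Give each bin $l$ an exponential clock $T_l$ of rate $\pi(l)$. Give it also a mark, which is "stop", "left" or "right" with probabilities $\epsilon$, $(1-\epsilon)y_l$ and $(1-\epsilon)(1-y_l)$. All clocks and marks are independent. The mark of $l$ fails to point towards $k$ with probability $\gamma_{k,l}$.

Say that $l\ne k$ is *visible from* $k$ if $T_l$ is the smallest clock between $k$ and $l$, both included. Let $E_k$ be the event that $k$ is marked "stop" and every bin visible from $k$ points towards $k$.

These events are disjoint. For $k<k'$, consider the bin with the smallest clock in $[k,k']$. If it is an endpoint, it would have to be marked "stop" and also point towards the other endpoint. Otherwise it would have to point both ways.

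A bin $l>k$ is visible from $k$ with probability $\pi(l)/\pi[k,l]$. Given that it is visible, lack of memory shows that $T_k-T_l,\dots,T_{l-1}-T_l$ are independent exponentials with the original rates. Its visibility is thus independent of the ordering of $T_k,\dots,T_{l-1}$. That ordering determines the visibility of $k+1,\dots,l-1$, so the visibility events to the right of $k$ are independent.

Let $E_k^+$ be the event that all visible bins to the right point towards $k$. Then

$$\Pr(E_k^+)=\prod_{l>k}\left(1-\gamma_{k,l}\frac{\pi(l)}{\pi[k,l]}\right).$$

The same formula holds for the corresponding event $E_k^-$ on the left.

Given $T_k$, the events $E_k^-$ and $E_k^+$ are independent, and both conditional probabilities are nonincreasing in $T_k$. Two nonincreasing functions of one variable have nonnegative covariance. Therefore

$$\Pr(E_k)\ge\epsilon\Pr(E_k^-)\Pr(E_k^+)\ge\epsilon W_i(k),$$

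where the last step uses $1-\gamma x\ge(1-x)^\gamma$ for $\gamma,x\in[0,1]$. Summing over $k$ proves the lemma. ■

We turn to the lower bounds.

**Lemma 3** *In a masking scheme, let $C$ be computed from the observations by any rule. There is an output $\tilde C$ of the same rule that is conditionally independent of $\delta$ given $G$ and satisfies $\Pr(C\ne\tilde C)\le nK\kappa B^{-D}$.*

**Proof.** Apply the rule to Poisson processes with the intensities in (b) that depend on $G$ alone. Poisson processes with intensities $f$ and $g$ can be coupled to agree with probability at least $1-\int|f-g|$, by sharing a component of intensity $\min\{f,g\}$. ■

For $\theta\in(0,1]$ and $p\in(0,1)$, let $\nu=\nu(\theta,p)$ equal $1+{\rm Binomial}(B-1,p^n)$ with probability $\theta$, and $1$ otherwise. The reciprocal of $1+{\rm Binomial}(B-1,x)$ has mean $(1-(1-x)^B)/(Bx)\le1/(Bx)$. With Jensen's inequality, this gives

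$$\mathbb E\nu^{-1}\le1-\theta+\frac\theta{Bp^n},\qquad\mathbb E\ln\nu\ge\theta\ln(Bp^n).\tag{A.2}$$

**Lemma 4** *Fix $n,\theta,p$ and $\eta\in(0,1]$. Suppose that for all $B,D,K$ there is a masking scheme in which, conditionally on an event of probability $\eta$, $1/\psi$ is distributed as a product of $D$ independent copies of $\nu(\theta,p)$. If $0<s<\theta$, then any confidence sets with $|C|\le K^{s-1}$ satisfy*

$$\liminf_{K\to\infty}\ \sup\Pr(\delta\notin C)\ge\eta.$$

**Proof.** Choose $s'\in(s,\theta)$. By (A.2), we can fix $B$ such that $\mathbb E\ln\nu>s'\ln B$. Put $D=\lceil\ln(K\ln K)/\ln B\rceil$ and $\tau=B^{-s'D}$. The law of large numbers gives $\Pr(\psi\le\tau)\ge\eta-o(1)$.

By (a), the conditional density of $\delta$ given $G$, evaluated at $\delta$, is $3B^D\psi$. With $\tilde C$ as in Lemma 3,

$$\Pr(\delta\in\tilde C,\ \psi\le\tau)\le3B^D\tau K^{s-1}\le3(BK\ln K)^{1-s'}K^{s-1}\to0.$$

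Also $\Pr(C\ne\tilde C)\le n\kappa/\ln K\to0$. Hence $\Pr(\delta\notin C)\ge\eta-o(1)$ under the prior. The supremum is at least this average. ■

The following is the least favourable construction.

**Lemma 5** *Let $\xi,\mu\in(0,1]$ satisfy $r:=\xi\mu<\rho$, and put $p=(\rho-r)/2$. For all $n,B,D,K$ there is a masking scheme in which, given $G$, the address of $I$ is uniform on a product set $S_1\times\dots\times S_D$. Conditionally on an event of probability $\xi^n$, the sizes $|S_j|$ are independent copies of $\nu(\mu^n,p)$.*

**Proof.** Let $\delta$ be uniform on $(1/3,2/3]$, with address $(c_1,\dots,c_D)$. Given $\delta$, generate the days independently as follows.

A day is *turbulent* with probability $\xi$. On a turbulent day, each level $j\le D$ is *masked* independently with probability $\mu$. On other days no level is masked. Thus each level is masked with probability $r$. Given the masks, define functions $u_j,g_j$ on $\{1,\dots,B\}$, independently across levels.

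- If $j$ is not masked, $u_j(k)=1_{\{k=c_j\}}$ and $g_j(k)={\rm sign}(k-c_j)$, with ${\rm sign}(0)=0$.
- If $j$ is masked, $g_j=0$ and $u_j(c_j)=1$. The other $u_j(k)$ are independent and equal $1,-1,0$ with probabilities $p,p,1-2p$.

For $t\in(1/3,2/3]$, put

$$Z(t):=\sum_{j=1}^Dg_j(t_j)\prod_{l<j}u_l(t_l).$$

Since $u_jg_j=0$, at most one term is nonzero. Hence $Z(t)\in\{-1,0,1\}$. Also $Z=0$ on $I$. Define

$$\lambda(t):=b+\frac a{1-r}Z(t)\quad\text{on }(1/3,2/3]\setminus I,$$

and $\lambda(t):=h(t)$ elsewhere. We have $0\le\lambda\le2b$ because $a/(1-r)\le b$. The day is a Cox process with intensity $K\lambda$.

*Moments.* Fix $\delta$ and $t\in(1/3,2/3]\setminus I$. Let $j$ be the first level with $t_j\ne c_j$. Then $Z(t)=g_j(t_j)+u_j(t_j)Z'$, where $Z'$ involves only deeper levels. Given the masks, $u_j(t_j)$ has mean zero and is independent of $Z'$. Therefore

$$\mathbb EZ(t)=(1-r)\,{\rm sign}(t-\delta),\qquad\mathbb EZ(t)^2\le1-r+2p.$$

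The first identity gives $\mathbb E\lambda(t)=h(t)$. Since $2p=\rho-r$,

$$(1-r+2p)(1-\rho)=(1-r)^2-(\rho-r)^2\le(1-r)^2.$$

It follows that $Var(\lambda(t))\le a^2/(1-\rho)-a^2=\sigma^2$.

*Conditional law.* Let $G$ consist of the masks and the functions $u_j^{(i)},g_j^{(i)}$ of all days. It depends on $\delta$ only through $I$, which gives (a). Replacing $\lambda$ by $b$ on $I$ makes it a function of $G$, which gives (b).

Put $S_j:=\{k:u_j^{(i)}(k)=1\text{ for all }i\}$. The masks are independent of $\delta$. Given the masks, the likelihood of $G$ factorises over levels.

If level $j$ is unmasked on some day, then $S_j=\{c_j\}$. If it is masked on all days, its likelihood factor is

$$1_{\{c_j\in S_j\}}\ p^{-n}\prod_{i,k}f\big(u_j^{(i)}(k)\big),\qquad f(\pm1)=p,\quad f(0)=1-2p.$$

This is constant for $c_j\in S_j$, so the address is conditionally uniform on $\prod_jS_j$.

All days are turbulent with probability $\xi^n$. Given this event, the levels are independent and each is masked on all days with probability $\mu^n$. At such a level, each $k\ne c_j$ belongs to $S_j$ independently with probability $p^n$. ■

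### A.1.2 Proof of Theorem 1

Use the configuration in Lemma 1 and write $k=k_j$. By Lemma 2,

$$\ln\frac1{\pi_i(k)}\le\ln\frac1\epsilon+\sum_{l\ne k}\gamma^{(i)}_{k,l}\ln\frac{\pi_{i-1}[k,l]}{\pi_{i-1}[k,l]-\pi_{i-1}(l)}.$$

The logarithms in the sum are nonnegative and independent of day $i$. On each side of $k$ they telescope to at most $\ln(1/\pi_{i-1}(k))$. Lemma 1 then gives

$$\mathbb E\ln\frac1{\pi_i(k)}\le\ln\frac1\epsilon+\rho_\epsilon\,\mathbb E\ln\frac1{\pi_{i-1}(k)}.$$

Iterate from $\ln(1/\pi_0(k))\le\ln L$ and use $\hat\pi(k)\ge\pi_n(k)/|\Omega|$. This proves the first claim.

If bin $k$ is not in $\hat C_v$, then at least $\lfloor vL\rfloor+1$ bins have weight at least $\hat\pi(k)$. Hence $\hat\pi(k)\le1/(vL)$, and Markov's inequality gives the second claim. ■

### A.1.3 Proof of Theorem 2

With the stated tuning, $\ln L=\ln K+O(\ln\ln K)$ and $\rho_\epsilon^n=\rho^n+O(1/\ln K)$. Hence

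$$\Gamma_n=\rho^n\ln K+O(\ln\ln K),\qquad\ln(vL)=s\ln K+O(\ln\ln K).$$

Theorem 1 gives the upper bound in (5).

For the lower bound, take $\mu\in(\max\{\rho,s^{1/n}\},1]$ and $0<\xi<\rho/\mu$. In Lemma 5, $1/\psi=\prod_j|S_j|$. Lemma 4 applies with $\theta=\mu^n>s$ and $\eta=\xi^n$, and gives

$$\liminf_{K\to\infty}R_n(K,K^{s-1})\ge\xi^n.$$

Let $\xi\uparrow\rho/\mu$ and then $\mu\downarrow\max\{\rho,s^{1/n}\}$. The right hand side tends to $\min\{1,\rho^n/s\}$.

Finally, the limit in (5) exceeds $\alpha$ for $0<s<d$ and is below $\alpha$ for $d<s<1$. The last claim follows because $R_n(K,v)$ is nonincreasing in $v$ and $R_n(K,1)=0$. ■

### A.1.4 Proof of Theorem 3

**Proof of Point (i).** Fix $\epsilon$ so small that $\rho_\epsilon<1$ and $(1-\epsilon)c\ln(1/\rho_\epsilon)>\ln(1/\rho)$. Let $L$ be the smallest multiple of $Q$ with $L\ge2/\ell$. Then (3) holds eventually, because $K\ell\to\infty$.

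Compute $\hat\pi$ from the first $n_1=\lfloor(1-\epsilon)n\rfloor$ days. Since $\rho_\epsilon^{n_1}\ln L\to0$, we have $\Gamma_{n_1}=O(1)$. List the $\min\{L,\lceil\sqrt n\rceil\}$ bins of largest weight. There are at most $Q$ jumps and $n\to\infty$. By Theorem 1, the list contains every $k_j$ with probability going to one.

Let $\bar X_l$ be the average of $X_l^{(i)}$ over the remaining days. Report $k/L$ for each listed $k$ such that $1<k<L$ and $|\bar X_{k+1}-\bar X_{k-1}|>\kappa/2$.

The proof of Lemma 1 shows that $Var(X_l^{(i)})\le(\sigma+\epsilon b)^2$. The list is independent of the remaining days. By Chebyshev's inequality, all the averages used are within $\kappa/5$ of their means with probability $1-O(n^{-1/2})$.

On these events, and for small $\ell$, every $k_j/L$ is reported. Conversely, if $k/L$ is reported, then $h$ is not constant on $\Delta_{k-1}\cup\Delta_k\cup\Delta_{k+1}$. Some jump is then within $2/L\le\ell$ of $k/L$. All the bounds are uniform.

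**Proof of Point (ii).** Fix $r\in(0,\rho)$ such that $c':=c\ln(1/r)/\ln(1/\rho)<1$. Use Lemma 5 with $\xi=1$, $\mu=r$ and $B=\lceil2p^{-n}\rceil$. Put $D'=\lfloor\ln(1/(6\ell))/\ln B\rfloor$, and take $D\ge D'$ so large that $nK\kappa B^{-D}\to0$.

An interval of length $2\ell$ meets at most two nodes of depth $D'$. Given $G$, each such node contains $\delta$ with probability at most $\prod_{j\le D'}|S_j|^{-1}$. By Lemma 3 and (A.2), under the prior,

$$\Pr(|\hat\delta-\delta|\le\ell)\le2(1-r^n/2)^{D'}+o(1).$$

Here $r^n=(\ln(1/\ell))^{-c'+o(1)}$ and $\ln B=O(n)=O(\ln\ln(1/\ell))$. Hence $D'r^n\to\infty$ and the bound goes to zero. ■

### A.1.5 Proof of Theorem 4

The pooled process has intensity $nK\bar\lambda$, where $\bar\lambda=n^{-1}\sum_i\lambda^{(i)}$ has mean $h$ and variance at most $\sigma^2/n$. The second claim is the upper bound in Theorem 2 for a single day, with $(nK,\sigma^2/n)$ in place of $(K,\sigma^2)$.

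For the first claim we construct a masking scheme for the pooled process. Fix $p\in(0,1)$ with $p\kappa^2\le(1-p)^2\sigma^2$, and put

$$c_0:=\min\left\{\frac12,\frac{h_-}{h_+},\frac{\sigma^2}{\sigma^2+h_+^2}\right\},\qquad q:=\frac{c_0}{n^2},\qquad h_*:=\frac{h_--nqh_+}{1-nq}\in[0,h_-].$$

*The intensities.* Each node that is not a leaf selects one of its children, uniformly and independently. Following the selections from a node $U$ leads to a leaf $I_U$. Let $f_U$ be the function on $U$ that equals $h_-$ up to the right end of $I_U$, and $h_+$ afterwards.

Given the selections, we define the law of a random function $Z_U$ on $U$, starting from the leaves. On a leaf, $Z_U=h_-$. Once $Z_V$ is defined, toss a coin with success probability $p$. Let $Y_V=Z_V$ on success, and $Y_V=(h_+-pf_V)/(1-p)$ otherwise.

For a node $U$ that is not a leaf, draw a single $O\sim{\rm Bernoulli}(q)$. On each child $V$, set

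$$Z_U:=\begin{cases}Z_V,&V\text{ is selected},\\ Y_V,&V\text{ is right of the selected child},\\ h_*+O\sum_{i=1}^n(Y_{V,i}-h_*),&V\text{ is left of the selected child}.\end{cases}$$

Here the $Y_{V,i}$ are copies of $Y_V$, and all ingredients are independent given the selections.

We claim that $Z_U\ge h_*$, $\mathbb EZ_U=f_U$ and $Var(Z_U)\le\sigma^2$ pointwise, given the selections. This is clear on leaves. If it holds for $V$, then $Y_V\ge h_*$, $\mathbb EY_V=h_+$ and

$$Var(Y_V)\le p\sigma^2+\frac{p\kappa^2}{1-p}\le\sigma^2.$$

On a left child, the mean of $Z_U$ is $h_*+nq(h_+-h_*)=h_-$. Its variance is at most $q(n\sigma^2+n^2h_+^2)\le\sigma^2$. The claim follows by induction.

Let $I$ be the leaf reached from the root, and let $\delta$ be a fresh uniform point of $I$. Given the selections and $\delta$, the days are independent Cox processes. On $(1/3,2/3]\setminus I$, $\lambda^{(i)}$ is a copy of $Z_{\rm root}$, and elsewhere it equals $h$. The Regularity Conditions hold.

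*The conditional law.* Let $\bar Z_U$ be the sum of $n$ copies of $Z_U$ that are independent given the selections. Put

$$\theta:=nq(1-q)^{n-1}\ge c_0/(2n).$$

We construct a random element $G_U$ that determines $\bar Z_U$ and has the following property. If $\psi_U$ is the conditional mass function of $I_U$ given $G_U$, evaluated at $I_U$, then $1/\psi_U$ is distributed as a product of independent copies of $\nu(\theta,p)$, one for each level below $U$. On a leaf, take $G_U$ constant.

For another node $U$, let $E$ be the event that exactly one of its $n$ copies has $O=1$. It has probability $\theta$ and is independent of the selections.

On $E$, the terms $h_*$ cancel. On every unselected child $V$, whether left or right, $\bar Z_U$ is then a sum of $n$ copies of $Y_V$. Record the $n$ coin tosses for each such child, and record $n$ successes for the selected child. Let $S$ be the set of children with $n$ successes. Then $|S|$ is $1+{\rm Binomial}(B-1,p^n)$. As in Lemma 5, the selected child is uniform on $S$ given the record.

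Given $E$, the record and the selected child, the children are independent. The joint law of the selections inside $V$ and of $\bar Z_U$ on $V$ depends only on the record for $V$. For $V\in S$ it is the joint law of those selections and $\bar Z_V$, so we can attach $G_V$. On $E$, let $G_U$ consist of the record, the $G_V$ for $V\in S$, and $\bar Z_U$ on the other children. The selected child is still uniform on $S$ given $G_U$.

Off $E$, let $S$ contain only the selected child $V$. Let $G_U$ consist of $V$, $G_V$, and $\bar Z_U$ on the other children. In both cases, $G_U$ also records whether $E$ occurred.

For a leaf $I'$ inside $V\in S$, we obtain

$$\Pr(I_U=I'\mid G_U)=|S|^{-1}\Pr(I_V=I'\mid G_V).$$

Hence $1/\psi_U=|S|/\psi_V$, where $V$ is the selected child. The variable $|S|$ has the law of $\nu(\theta,p)$ and is independent of $\psi_V$. This completes the induction.

Take $G=G_{\rm root}$. Property (a) holds because $\delta$ was drawn afresh in $I$. On the middle third, the pooled intensity differs from $K\bar Z_{\rm root}$ only on $I$, and there by at most $nK\kappa$. Outside the middle third it is nonrandom. This gives (b).

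Lemma 4 with $\eta=1$ now proves the first claim with $c_1=c_0/2$. ■
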